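# Stability of multiplayer games on adaptive hypergraphs with reciprocal sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-action games in which a player revises by responding to the other members of one sampled group. Sampling is called reciprocal if all members of a group sample it at the same rate. In that case the mean-field dynamics has a potential. We find coordinates in which this potential is convex for every rule with at most three players and for every non-increasing rule with any number of players, including best response in the Snowdrift game. With any positive noise, convex rules have a unique, globally attracting steady state on every hypergraph, and no larger class of rules has this property. We then prove that the group statistics of the stochastic process follow this steady state, on time average, under arbitrary rewiring. The conditions are that the codegrees and the rewiring rate are small compared with the mean degree. For noiseless threshold rules the same holds, apart from regions that can freeze in a pure Nash equilibrium. Reciprocity cannot be dropped. For the original sampling rule of Schlager, Clauß and Kuehn we construct simplicial complexes on which, in the limit of large degree, the cooperation level of fully rational players never settles.

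> People who share tasks in groups change both their behavior and their partners. Either feedback might produce tipping points or cycles. This article identifies a large class of games in which neither does so on the time scale of individual decisions. In this class, if players occasionally err, belong to many different groups and change groups slowly, their collective behavior is determined by the current network. The result requires that the members of a group pay equal attention to it. Without that, even rational players can oscillate.

## I. Introduction

Group interactions and network adaptation are both common sources of bistability and oscillation. Schlager, Clauß and Kuehn [1] combined them in a Snowdrift game on an adaptive simplicial complex and found neither. Their pair approximation had a stable coexistence state in all numerical continuations, even after various irrational three-player rules were mixed in. They conjectured that sufficiently rational players keep such systems stable under much more complex higher-order interactions. They also asked for an extension to general hypergraphs, and for a precise account of how adaptivity and rationality affect stability.

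Existing theory leaves two gaps. The first concerns the deterministic equations. Best response to a sample has mainly been studied in well-mixed populations [2,3], and it need not be stable. In the two-population hawk–dove game, responding to a sample of fixed size at least two makes the mixed state unstable [4]. For network games, the usual criteria for uniqueness and stability restrict the spectrum of the network [5,6]. Such restrictions are hard to maintain under rewiring.

The second gap concerns the closure. Mean-field approximations on fixed networks and hypergraphs have been justified in [7–9]. The hypergraph bounds of Keliger and Ráth [9] have the optimal order in the degree. However, they grow exponentially with time and with the largest update rate, and they exclude feedback from the states to the edges. Limit theorems with such feedback exist for dense or all-to-all weighted pairwise models [10,11].

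Here we address both gaps for reciprocal sampling. Theorem 1 characterizes the rules that, when combined with three-player rules and noise, give a unique steady state on every hypergraph. Theorems 2 and 3 prove stability of the stochastic process itself, for noisy convex rules and for exact threshold rules. They require small codegrees and slow rewiring relative to the mean degree. They need no other assumption on the degree distribution or on the rewiring rule, and they are uniform in time and in the number of players. Theorem 4 shows that the non-reciprocal sampling used in [1] can produce oscillations.

Thus the conjecture of [1] holds for Snowdrift games of every group size under these conditions, and it fails without reciprocity. Rationality is not what decides the matter in small groups, since with up to three players every noisy rule of our form is stable.

Section II defines the model and Sec. III treats the closure. Section IV contains the stability theorems, and Sec. V concludes. The longer proofs are in Appendices A–D.

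## II. Multiplayer games on adaptive hypergraphs

### A. Response rules

There are $N$ players. We write $X_i=1$ if player $i$ cooperates and $X_i=0$ otherwise, which reverses the labels of [1]. A *rule* for groups of size $m$ is a vector $\beta=(\beta(0),\dots,\beta(m-1))\in[0,1]^m$. A revising player who sees $s$ cooperators among the *other* members cooperates with probability $\beta(s)$. The rule does not use the player's own previous action.

The *threshold rules* are $\beta(s)=\mathbf 1\{s<q\}$ with $1\le q\le m-1$. They are the best responses in games where cooperation pays exactly when fewer than $q$ others cooperate. The multiplayer Snowdrift game has $q=1$. For $0<\varepsilon\le 1/2$, the *noisy version* of a rule is
$$\beta^\varepsilon=\varepsilon+(1-2\varepsilon)\beta .$$

### B. Adaptive hypergraphs

Fix a finite list of possible groups. Each group $e$ is a set of between $2$ and $n$ players, equipped with a rule $\beta_e$. A hypergraph is a vector of weights $r=(r_e)$, $r_e\ge0$. Each member of $e$ revises in response to $e$ at rate $r_e$, and no two revisions are simultaneous. *Reciprocity* is the fact that this rate is the same for all members. The degree of $i$ is $d_i=\sum_{e\ni i}r_e$.

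The hypergraph $r(t)$ may be any right-continuous, piecewise constant process adapted to the filtration $\mathcal F_t$ in which the revision rates are specified. Rewiring may therefore use the whole history of play, and it may be adversarial. Let $W(s,t)$ be the total variation of $r$ on $(s,t]$ in the $\ell^1$ norm. We assume that, at all times and for all $i\ne j$,
$$
\sum_i d_i\le M=kN,\qquad \sum_{e\ni i,j}r_e\le\Delta,\qquad \mathbb E\,W(s,t)\le RM(t-s).\tag{1}
$$
So $k$ bounds the mean degree, $\Delta$ the codegrees, and $R$ the rewiring rate per link. The initial state is arbitrary. Constants $C,c>0$ depend only on $n$ and may change from line to line.

### C. The adaptive simplicial Snowdrift model

In continuous time, the model of [1] selects each of the $M$ directed edges $(i,j)$ at rate one. Let $s_{ij}$ be the number of 2-simplices containing this edge. If $s_{ij}>0$, then with probability $\rho$ player $i$ plays a best response in one of these simplices, chosen uniformly. In all other cases, $i$ attempts to rewire the edge to a cooperator with probability $\phi$, and otherwise plays a best response to $j$. Destroyed simplices are replaced on other triangles.

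Player $i$ thus responds to $\{i,j,l\}$ at rate $\rho(1/s_{ij}+1/s_{il})$. This is reciprocal if $\rho=0$ or if the three edges have equal counts, but not in general. In the *reciprocal variant*, a uniformly chosen member of the selected simplex revises. Then
$$
r_{ij}=(1-\phi)\big(1-\rho\mathbf 1\{s_{ij}>0\}\big),\qquad r_{ijl}=\tfrac{2\rho}{3}\big(s_{ij}^{-1}+s_{il}^{-1}+s_{jl}^{-1}\big).
$$
Adding or deleting one edge or simplex changes $r$ by a bounded amount in $\ell^1$. Hence, if every edge always lies in at most $s_{\max}$ simplices, (1) holds with $\Delta+R\le C(1+s_{\max})$.

## III. Moment equations

### A. Closed system

We extend every function on $\{0,1\}^e$ to $[0,1]^e$ by taking its expectation under independent Bernoulli variables. The extension is affine in each coordinate. Let $B_{e,i}$ be the extension of $\beta_e(\sum_{j\in e\setminus i}X_j)$. Closing the moment equations at the level of individual players gives, for fixed $r$,
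$$
\dot u_i=\sum_{e\ni i}r_e\big(B_{e,i}(u)-u_i\big).\tag{2}
$$
This is the gradient system $\dot u=-\nabla V$, with
$$V(u)=\sum_e r_e\Big(\tfrac12\sum_{i\in e}u_i^2-\Psi_e(u)\Big),$$
where $\Psi_e$ extends $\sum_{s<S}\beta_e(s)$ and $S=\sum_{j\in e}X_j$.

The flow never points out of the cube $[0,1]^N$, so every minimizer of $V$ on the cube is a steady state. Isolated players are omitted from (2), and their steady-state value is set to $1/2$. For rules of the form $\beta^\varepsilon$, all steady states lie in $[\varepsilon,1-\varepsilon]^N$.

### B. Validity of the closure

We do not compare the process with a solution of (2). Instead we use a running average of the responses that each player is actually offered:
$$
\dot x_i=\sum_{e\ni i}r_e(t)\big(B_{e,i}(X(t))-x_i\big),\qquad x_i(0)=\tfrac12 .\tag{3}
$$
Put $\eta_i=X_i-x_i$ and $z_i=(X_i,x_i)\in[0,1]^2$. The next result says that, in a typical group, $\eta_i$ is uncorrelated with the other members. It holds for all rules.

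**Proposition 1.** *Assume (1) and let $(\Delta+R)/k\le\delta\le1$. Let $\Phi_{e,i}$ be $\mathcal F_{t_0}$-measurable functions of $(z_j)_{j\in e\setminus i}$, bounded by $1$ and $1$-Lipschitz in each coordinate. Then for every $t\ge t_0+\delta^{-2/3}/k$,*
$$
\mathbb E\Big|\sum_e r_e(t)\sum_{i\in e}\eta_i(t)\,\Phi_{e,i}(z(t))\Big|\le CM\delta^{c}.
$$

The proof is in Appendix B. We apply the proposition through the identity
$$
f(X)-f(x)=\sum_{i\in e}\eta_i\,\partial_if\big((X_j)_{j<i},(x_j)_{j>i}\big),\tag{4}
$$
valid for every $f$ that is affine in each coordinate. The coefficient of $\eta_i$ in (4) does not involve $z_i$.

## IV. Stability analysis

### A. Convex rules

Let $w(a)=a(1-a)$ and $\theta(a)=a^2/2-a^3/3$, so that $\theta'=w$. For a single group and $u\in(0,1)^m$, define the symmetric matrix $H(u)$ by
$$
H_{ij}=-\partial_jB_i\quad(i\ne j),\qquad
H_{ii}=1-(u_i-B_i)\frac{w'(u_i)}{w(u_i)}=\frac{B_i(1-B_i)+(B_i-u_i)^2}{w(u_i)}.\tag{5}
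$$
Up to a diagonal rescaling, this is the Hessian of the group's potential in the coordinates $\theta(u_i)$. We call a rule *convex* if $H(u)$ is positive semidefinite for all $u$. Since $H$ is affine in $\beta$, mixtures of convex rules are convex.

**Theorem 1.**

*(a) Every non-increasing rule is convex, for any group size. Every rule for two or three players is convex.*

*(b) If each group uses a noisy version of a convex rule, then on every hypergraph (2) has exactly one steady state, and it attracts all solutions.*

*(c) If $\beta$ is not convex, then for all small $\varepsilon>0$ there is a hypergraph, using only $\beta^\varepsilon$ and noisy three-player rules, on which (2) has several steady states, one of them linearly unstable.*

*Proof.* (a) A non-increasing rule is a mixture of the rules $\mathbf 1\{s<q\}$ with $0\le q\le m$, so consider one of these. Let $Y_i$ be independent Bernoulli$(u_i)$ variables and put
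$$
U_i=\frac{(Y_i-u_i)\,(B_i(Y)-u_i)}{w(u_i)} .
$$
The variable $B_i(Y)\in\{0,1\}$ is independent of $Y_i$. Hence $\mathbb E U_i^2=H_{ii}$.

For $i\ne j$, condition on $S=\sum_{l\ne i,j}Y_l$ and let $h=\beta(S+1)-\beta(S)\in\{0,-1\}$. Then $B_i(Y)=\beta(S)+hY_j$ and $B_j(Y)=\beta(S)+hY_i$. The product $U_iU_j$ factors into a function of $Y_i$ and a function of $Y_j$, each with conditional mean $h$. Therefore
$$\mathbb E\,U_iU_j=\mathbb E h^2=-\mathbb Eh=H_{ij}.$$
So $H$ is a Gram matrix. (This computation is a case of the discrete Skorokhod isometry [12].) The remaining rules for two and three players are treated in Appendix A.

(b) For $y,p\in(0,1)^e$ define
$$
G_e(y,p)=\sum_{i\in e}\big(\theta(y_i)-\theta(p_i)\big)\left[\frac{y_i-B_{e,i}(y)}{w(y_i)}-\frac{p_i-B_{e,i}(p)}{w(p_i)}\right].
$$
Join $p$ to $y$ by the path with $\theta(u_i(s))=(1-s)\theta(p_i)+s\theta(y_i)$. Along it, $\theta(y_i)-\theta(p_i)=w(u_i)u_i'$. Differentiating $(u_i-B_{e,i}(u))/w(u_i)$ gives
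$$
G_e(y,p)=\int_0^1 u'(s)^{\top}H_e(u(s))\,u'(s)\,ds.\tag{6}
$$
The constant rule $1/2$ has a diagonal matrix $H$ with entries at least $1$. The rule $\beta^\varepsilon$ is its mixture with $\beta$, with weights $2\varepsilon$ and $1-2\varepsilon$. For convex $\beta$, the rule $\beta^\varepsilon$ therefore satisfies $G_e(y,p)\ge2\varepsilon\sum_{i\in e}(y_i-p_i)^2$.

Let $p$ be a steady state and let $\varepsilon$ be the smallest noise level. On summing with weights $r_e$, the terms containing $p_i-B_{e,i}(p)$ cancel, and we obtain
$$
2\varepsilon\sum_i d_i(y_i-p_i)^2\le\sum_e r_e\sum_{i\in e}\frac{\theta(y_i)-\theta(p_i)}{w(y_i)}\big(y_i-B_{e,i}(y)\big).\tag{7}
$$
If $y$ is also a steady state, the right side vanishes, so $y=p$. All limit points of a bounded gradient trajectory are steady states, which gives convergence.

(c) Choose $u$ and $\xi$ with $\xi^\top H(u)\xi<0$. Take three disjoint groups of weight one with rule $\beta^\varepsilon$, each in state $u$. For each position $i$, join its three copies by a further group. Give this group the rule $(0,0,1)^\varepsilon$ if the drift of $u_i$ in the original group is nonnegative, and $(0,1,1)^\varepsilon$ otherwise.

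At $(u_i,u_i,u_i)$ these two rules have drift $-w(u_i)+O(\varepsilon)$ and $w(u_i)+O(\varepsilon)$, respectively. So there are nonnegative weights, bounded as $\varepsilon\to0$, that make the whole configuration a steady state. By (5), both rules satisfy $\mathbf 1^\top H\mathbf 1=O(\varepsilon)$ at $(u_i,u_i,u_i)$.

At a steady state the terms containing $w'$ cancel, so $\sum_er_eH_e$ is the ordinary Hessian of $V$. Its value on three copies of $\xi$ is $3\xi^\top H(u)\xi+O(\varepsilon)<0$. This steady state is linearly unstable, and a minimizer of $V$ is another one. ∎

The bound of three players in (a) is sharp. The four-player majority rule $(0,0,1,1)$ has $\mathbf 1^\top H\mathbf 1=-2$ at $u_i\equiv1/2$.

### B. Noisy responses under arbitrary rewiring

Let $p(t)$ be a steady state of (2) for the current hypergraph $r(t)$, chosen as a measurable function of $r(t)$. For any fixed functions $f_e:\{0,1\}^e\to[-1,1]$, set
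$$
Z(t)=\frac1M\sum_e r_e(t)\big[f_e(X(t))-f_e(p(t))\big].
$$
This covers the weighted numbers of edges and simplices of each type, in the whole system or in any fixed part of it. Fix a window $[t_0,t_0+T]$ with $t_0\ge0$ and write
$$
\langle F\rangle=\frac1T\int_{t_0}^{t_0+T}\mathbb E F(t)\,dt,\qquad \delta=\frac{\Delta+R+1/T}{k}.
$$

**Theorem 2.** *Assume (1), and let each group use the rule $\beta^\varepsilon$ for some convex $\beta$, which may depend on the group. Then*
$$\langle|Z|\rangle\le C\varepsilon^{-3/2}\delta^{c}.$$

The absolute value is inside the time average, so sustained oscillations around $p(t)$ are excluded. Nothing in the bound depends on $N$, $t_0$ or the largest degree. If all groups have the same size and rule, then $p_i$ equals the well-mixed steady state for every non-isolated player. In that case no rewiring with $R=o(k)$ can even shift the equilibrium.

We may assume $\delta\le1$. Cut the window into blocks of equal length $\tau$, with $\delta^{-3/4}\le k\tau\le2\delta^{-3/4}$. A bar denotes the value at the start of the current block. The following lemma holds for all rules.

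**Lemma 1.** *Let $y$ be either of the processes $x$ and $p$. Let $g:[0,1]^2\to\mathbb R$ be measurable, bounded by $\Lambda$, and $\Lambda$-Lipschitz in its first argument. Then*
$$
\Big|\Big\langle\sum_e\bar r_e\sum_{i\in e}g(y_i,\bar p_i)\big(y_i-B_{e,i}(y)\big)\Big\rangle\Big|\le C\Lambda M\delta^c.\tag{8}
$$
*Moreover,*
$$
\langle|Z|\rangle\le C\delta^c+\frac2M\sum_{y\in\{x,p\}}\Big\langle\sum_i\bar d_i\,|y_i-\bar p_i|\Big\rangle.\tag{9}
$$

*Proof.* We have $\langle\|r-\bar r\|_1\rangle\le RM\tau\le2M\delta^{1/4}$, so $r$ and $\bar r$ may be exchanged in these sums. Proposition 1, started at the beginning of each block, applies outside a fraction $\delta^{1/12}$ of the time. On that fraction we use the trivial bound.

With $r$ in place of $\bar r$, the sum in (8) vanishes for $y=p$. For $y=x$, equation (3) gives, within each block,
$$
\frac{d}{dt}\sum_i\int_0^{x_i}g(a,\bar p_i)\,da=\sum_er_e\sum_{i\in e}g(x_i,\bar p_i)\big(B_{e,i}(X)-x_i\big).
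$$
The block average of the left side is at most $\Lambda N/\tau\le\Lambda M\delta^{3/4}$ in absolute value. It remains to replace $B_{e,i}(X)$ by $B_{e,i}(x)$. Expand their difference by (4). In group $e$, the coefficient of $\eta_j$ is $\sum_{i\ne j}g(x_i,\bar p_i)\,\partial_jB_{e,i}$. It does not involve $z_j$, and its size and Lipschitz constant are at most $C\Lambda$. Proposition 1 now gives (8).

For (9), replace $f_e(X)$ by $f_e(x)$ in the same way, and use $|\partial_if_e|\le2$. ∎

*Proof of Theorem 2.* Both $x$ and $p$ take values in $[\varepsilon,1-\varepsilon]^N$. Take $g(a,b)=(\theta(a)-\theta(b))/w(a)$, with $a$ truncated to $[\varepsilon,1-\varepsilon]$. Then $\Lambda\le C\varepsilon^{-2}$. Inequality (7) for $\bar r$ and $\bar p$, together with (8), yields
$$\Big\langle\sum_i\bar d_i(y_i-\bar p_i)^2\Big\rangle\le C\varepsilon^{-3}M\delta^c\qquad(y=x,p).$$
Apply the Cauchy–Schwarz inequality and (9). ∎

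This argument parallels the usual regret estimate for mirror descent [13], with the rewiring rule as the opponent.

### C. Exact best responses

Without noise, a closed set of players in pure Nash equilibrium never changes its actions. For threshold rules this is the only obstruction.

Label each player $0$, $1$ or $*$. Call a group *settled* if it has no $*$ and exactly $q_e$ labels $1$. Call it *broken* if it is neither settled nor labelled $*$ throughout. For $A>0$ put
$$
\mathrm{Fr}_A(r)=\frac1M\max_{\text{labellings}}\Big(\sum_{e\text{ settled}}r_e-A\sum_{e\text{ broken}}r_e\Big)\ \ge0 .
$$
This measures how much of the hypergraph can nearly freeze. For graphs it is related to Trevisan's bipartiteness ratio [14].

**Theorem 3.** *Assume (1), and let every group use a threshold rule. For all $A,\gamma>0$ there is $\delta_0=\delta_0(n,A,\gamma)>0$ such that $\delta\le\delta_0$ implies*
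$$\langle|Z|\rangle\le\gamma+4n\,\langle\mathrm{Fr}_A(r)\rangle$$
*for every measurable choice of the steady states $p$.*

The proof is in Appendix C.

Simplices prevent freezing, because their boundaries are odd cycles. Consider the Snowdrift game on a simplicial 2-complex. Suppose that the simplices containing an edge $e$ have total weight at most $\kappa r_e$. Let $E$ be the set of players who receive less than a fraction $\alpha$ of their degree from simplices. Then
$$
\mathrm{Fr}_{3\kappa/\alpha}(r)\le\frac1M\sum_{i\in E}d_i .\tag{10}
$$
Indeed, a simplex with a member labelled $0$ or $1$ always has a broken edge. Such simplices therefore weigh at most $\kappa$ times the broken weight. The settled weight is at most the total degree of the players labelled $0$ or $1$. This is at most $\sum_{i\in E}d_i$ plus $3\kappa/\alpha$ times the broken weight, which proves (10).

For the reciprocal variant of Sec. II C, fix $\rho,\phi<1$, $s_{\max}$ and $\alpha$. Then $\kappa$ is bounded. If $E$ carries a vanishing share of $M$ on average, Theorem 3 gives $\langle|Z|\rangle\to0$ as $k\to\infty$ and $kT\to\infty$.

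### D. Robustness

We now test the hypotheses. The first two examples use the noisy two-player Snowdrift rule, for which $p_i\equiv1/2$, and $f_{ij}=\mathbf 1\{X_i\ne X_j\}$.

*Codegree.* On disjoint pairs of weight $k$ we have $\Delta=k$. Once a pair has revised, it disagrees with probability $1-\varepsilon$ instead of $1/2$. So a condition on $\Delta$ is needed.

*Rewiring rate.* Take at least eight disjoint cliques of size $k+1$, with unit weights. At the times of an independent Poisson process of rate $R$, regroup the players so that at most one clique contains both actions. Then (1) holds with $\Delta=1$. Given a regrouping during the last $1/(16k)$ units of time, the expected fraction of disagreeing edges is at most $1/8+2/16=1/4$. Thus
$$\mathbb E|Z(t)|\ge\tfrac18\big(1-e^{-R/(16k)}\big)\qquad\text{for } t\ge1/(16k).$$
So $R=o(k)$ is exactly the range in which stability holds for all rewiring rules.

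*Reciprocity.* Here the original model supplies the counterexample.

**Theorem 4.** *There is a sequence of simplicial 2-complexes with the following properties. All degrees are $(1+o(1))k$, with $k\to\infty$, and every edge lies in at least one and at most $o(k)$ simplices. Run the model of [1], with its original sampling, with $\phi=0$ and with any fixed $\rho$ sufficiently close to $1$. For suitable independent initial actions, the fraction of cooperators at time $t/k$ converges in probability, for each $t$, to a function $u_0(t)$ that has no limit as $t\to\infty$. The same holds with sufficiently small noise.*

The construction is in Appendix D.

## V. Summary and outlook

Under reciprocal sampling, convexity in the coordinates $\theta$ decides whether a noisy rule can be combined with three-player rules without creating several steady states. The convex rules include best response in Snowdrift games of every size. They also include the three-player rules of always cooperating, always defecting, worst response and copying, which were tested in [1]. For noisy convex rules, the stochastic process follows the steady state of the current hypergraph whenever $\Delta+R=o(k)$.

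These statements concern time averages of moments weighted by groups. They say nothing about isolated players, who never revise. When group sizes or rules differ, rewiring can move the steady state, and we have not analyzed that slow motion. In the application to simplicial complexes, the bounds on $s_{\max}$ and on $E$ are hypotheses on the evolving complex. Theorem 4 uses specially built complexes, so it does not contradict the simulations of [1] on random ones. Whether the non-reciprocal model is stable on random complexes remains open.

## Appendix A: Rules for two and three players

Every rule is a mixture of rules with values in $\{0,1\}$. Exchanging the two actions replaces $\beta(s)$ by $1-\beta(m-1-s)$ and preserves convexity. Since non-increasing rules have been treated, only $(0,1)$, $(0,1,0)$ and $(0,0,1)$ remain. By (5), $H_{ii}\ge w(B_i)/w(u_i)$.

*The rule $(0,1)$.* Here $B_1=u_2$ and $B_2=u_1$, so $H_{11}H_{22}\ge1=H_{12}^2$.

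*The rule $(0,1,0)$.* Put $s_i=|2u_i-1|$ and $v_i=1-s_i^2>0$. For distinct $i,j,l$ we have $|H_{ij}|=s_l$ and
$$
H_{ii}v_i\ge1-s_j^2s_l^2\ge(s_j+s_l)(1-s_js_l)=|H_{ij}|v_j+|H_{il}|v_l .
$$
So the matrix $(v_iH_{ij}v_j)$ is diagonally dominant, and $H$ is positive semidefinite.

*The rule $(0,0,1)$.* Let $P=u_1u_2u_3$, $h_i=u_i^3/P-1$ and $v_i=1-u_i$. For $\xi_i=u_is_i$, (5) gives
$$
\xi^\top H\xi=P\Big[\sum_iA_is_i^2-\Big(\sum_is_i\Big)^2\Big],\qquad A_i=1+\frac{u_i^2H_{ii}}P=3+\frac{h_i}{v_i}>0 .
$$
By Cauchy–Schwarz it suffices to show that $\sum_i1/A_i\le1$. Clearing denominators, this becomes
$$
\Gamma(u):=3\sum h_1v_2v_3+2\sum h_1h_2v_3+h_1h_2h_3\ge0,
$$
where the sums are cyclic. Write $u=(a,b,c)$. Collecting terms by degree gives $\Gamma=\Gamma_0-\Gamma_1+\Gamma_2$, with
$$
\Gamma_0=\sum\frac{ab}{c^2}-3,\qquad \Gamma_1=(a+b+c)\sum\frac{(a-b)^2}{ab},\qquad \Gamma_2=\frac32\sum(a-b)^2 .
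$$
Up to order, every point of the open cube has the form $t(1,b,c)$ with $1\ge b\ge c>0$ and $0<t<1$. At $t=1$,
$$
\Gamma(1,b,c)=\Big(\frac1{bc}-1\Big)\Big[\Big(1-c+\frac{(b-c)^2}c\Big)\Big(1-b+\frac{(b-c)^2}b\Big)-(1-b)(1-c)\Big]\ge0 .
$$
At the same point, with $\sigma=1+b+c\ge3c\ge3bc$,
$$
\begin{aligned}
bc\,(\Gamma_1-2\Gamma_2)&=c(1-b)^2(\sigma-3b)+b(1-c)^2(\sigma-3c)+(b-c)^2(\sigma-3bc)\\
&\ge c(1-b)^2(2-b-c)\ge0 .
\end{aligned}
$$
Hence $\Gamma(t(1,b,c))=\Gamma_0-t\Gamma_1+t^2\Gamma_2$ is non-increasing for $t\in(0,1]$. It is therefore nonnegative. ∎

## Appendix B: Proof of the moment closure

We separate the players by degree. At each scale, the possible vectors of coefficients of $\eta$ are close to a small set, and $\eta$ is nearly orthogonal to every vector in that set. The small set is obtained by subsampling, as in the Katz–Trevisan bound for locally decodable codes [15]. That fields of low complexity give mean-field behavior is known for Gibbs measures [16,17].

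### 1. Scales

Let $D$ range over $2^jk\sqrt\delta$, $j\ge0$. Let $\chi_D$ be the piecewise linear hat function that equals $1$ at $D$ and vanishes outside $(D/2,2D)$. Put
$$
Y_D=\sum_i\chi_D(d_i(t))\,\eta_i(t)\sum_{e\ni i}r_e(t)\,\Phi_{e,i}(z(t)).
$$
The hat functions sum to one on $[k\sqrt\delta,\infty)$. So $\sum_DY_D$ differs from the sum in Proposition 1 by at most $M\sqrt\delta$. Since $d_i\le\Delta N\le\delta M$, only scales $D\le2\delta M$ occur. Set
$$b=5n+2,\qquad L=\big(D/(\delta k)\big)^{1/b}\ge1,\qquad K=M/D\ge\tfrac12 .$$
We prove that
$$
\mathbb E|Y_D|\le CD\big(K/L+\sqrt K\big)=C\big(M/L+\sqrt{MD}\big).\tag{11}
$$
Summing the two geometric series gives $CM(\delta^{1/(2b)}+\delta^{1/2})$, which proves the proposition.

Fix $D$ and put $s=t-L/D$. Since $L/D\le\delta^{-2/3}/k$, we have $s\ge t_0$. In this appendix a bar denotes the value at time $s$. The variation $W=W(s,t)$ satisfies
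$$
\mathbb EW\le ML^{1-b}\le M/L,\qquad \sum_i\sup_{s\le v\le t}|d_i(v)-\bar d_i|\le nW.
$$

### 2. Freezing the hypergraph and the slow players

The function $\chi_D$ is $(2/D)$-Lipschitz and vanishes above $2D$. Hence, for each $i$,
$$\sum_{e\ni i}\big|\chi_D(d_i)r_e-\chi_D(\bar d_i)\bar r_e\big|\le5\sum_{e\ni i}|r_e-\bar r_e| .$$
Replacing $r(t)$ by $\bar r$ therefore changes $Y_D$ by at most $5nW$.

Define the $\mathcal F_s$-measurable sets
$$I=\{i:D/2\le\bar d_i\le2D\},\qquad F=\{j:\bar d_j\ge D/L^2\}.$$
Then $|I|\le2K$ and $|F|\le L^2K$. For $j\notin F$ we replace $z_j(t)$ by $\bar z_j$ inside every $\Phi_{e,i}$. Both the jump rate of $X_j$ and $|\dot x_j|$ are at most $d_j$. The expected error is thus at most
$$
2n\,\mathbb E\sum_{j\notin F}\bar d_j\int_s^td_j(v)\,dv\le2n\,\frac D{L^2}\,\frac LD\,M=\frac{2nM}L .
$$
After these replacements, $Y_D$ becomes $2D\sum_{i\in I}a_i(z_F(t))\,\eta_i(t)$, where
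$$
a_i(\zeta)=\frac{\chi_D(\bar d_i)}{2D}\sum_{e\ni i}\bar r_e\,\Phi_{e,i}(\zeta,\bar z_{F^c})\in[-1,1],\qquad\zeta\in([0,1]^2)^F .
$$

### 3. A small set of coefficient vectors

We construct an $\mathcal F_s$-measurable set $\mathcal A\subset[-1,1]^I$ with $\log|\mathcal A|\le CK/L^2$, such that every $a(\zeta)$ lies within $\ell^1$ distance $CK/L$ of $\mathcal A$.

Round each $\zeta_j$ to a grid of mesh at most $1/L$, with at most $9L^2$ points. This changes $a(\zeta)$ by at most $CK/L$ in $\ell^1$. Now fix the rounded $\zeta$. Let $Q\subset F$ contain each player independently with probability $\pi=L^{-5}$. Define $\hat a_i$ by multiplying the term of $e$ in $a_i$ by
$$\pi^{-|e'|}\,\mathbf 1\{e'\subset Q\},\qquad e'=(e\setminus i)\cap F .$$
This estimator is unbiased. Two multipliers are independent unless their sets $e'$ intersect, and their covariance lies in $[0,\pi^{-n}]$. The codegree bound gives
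$$
\operatorname{Var}\hat a_i\le(2D)^{-2}\,\bar d_i\,n\Delta\,\pi^{-n}\le nL^{5n-b}=nL^{-2}.
$$
By Markov's inequality, some $Q$ satisfies both $|Q|\le3\pi|F|$ and $\sum_{i\in I}|\hat a_i-a_i|\le CK/L$. Truncating $\hat a_i$ to $[-1,1]$ does not increase the error.

Given $\mathcal F_s$, the vector $\hat a$ is determined by $Q$ and the grid values on $Q$. Let $\mathcal A$ consist of all truncated vectors obtained in this way with $|Q|\le3\pi|F|$. Then
$$
|\mathcal A|\le\sum_{j\le3\pi|F|}\binom{|F|}j(9L^2)^j\le(9L^2/\pi)^{3\pi|F|}(1+\pi)^{|F|}.
$$
Since $\pi|F|\le K/L^3$, we get $\log|\mathcal A|\le CK/L^2$.

### 4. Concentration

By (3), $d\eta_i=-d_i\eta_i\,dt+d\mathfrak m_i$, where $\mathfrak m_i$ is the compensated jump martingale of $X_i$. Its jumps have size one and rate at most $d_i$, and different players have no common jumps. Put
$$\tilde\eta_i=\int_s^te^{-\bar d_i(t-v)}\,d\mathfrak m_i(v).$$
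Variation of constants gives
$$\eta_i(t)-\tilde\eta_i=e^{-\bar d_i(t-s)}\bar\eta_i+\int_s^te^{-\bar d_i(t-v)}\big(\bar d_i-d_i(v)\big)\eta_i(v)\,dv .$$
As $|\eta_i|\le1$, it follows that $\sum_{i\in I}|\eta_i(t)-\tilde\eta_i|\le2Ke^{-L/2}+2nW/D$. The expectation of this bound is at most $CK/L$.

Let
$$\Sigma=\sum_{i\in I}\int_s^te^{-2\bar d_i(t-v)}d_i(v)\,dv\le K+nW/D,$$
so that $\mathbb E\Sigma\le CK$. We use the exponential supermartingale of a compensated jump process, and the inequality $e^h-1-h\le h^2$ for $|h|\le1$. For $a\in\mathcal A$ and $0<\lambda\le1$, they give
$$\mathbb E\big[\exp(\pm\lambda\,a\cdot\tilde\eta-\lambda^2\Sigma)\,\big|\,\mathcal F_s\big]\le1 .$$
Sum over $a$ and both signs, and apply Jensen's inequality:
$$
\mathbb E\max_{a\in\mathcal A}|a\cdot\tilde\eta|\le\frac{C(1+K/L^2)}\lambda+C\lambda K .
$$
With $\lambda=\frac12\max(L^{-1},K^{-1/2})$, the right side is at most $C(K/L+\sqrt K)$. Together with Steps 2 and 3, this proves (11). ∎

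## Appendix C: Proof of Theorem 3

### 1. The case of equality

Consider a threshold rule and interior points $y,p$. We claim that $G_e(y,p)=0$ implies either $y=p$, or $m=2$ and $y_1-p_1=p_2-y_2$.

By the Gram representation, $\xi^\top H\xi=0$ means that $\sum_i\xi_iU_i=0$ at every $Y\in\{0,1\}^m$.

- If $q\ge2$, comparing $Y=0$ with the unit vectors gives $\xi=0$.
- If $q\le m-2$, comparing $Y=\mathbf 1$ with its neighbors gives $\xi=0$.
- Otherwise $m=2$, and $Y=0$ gives $\xi_1+\xi_2=0$.

The claim now follows from (6).

### 2. A limiting measure

Take any sequence of systems with $\delta\to0$. By (9), it suffices to show, for $y=x$ and for $y=p$, that
$$
\limsup\Big[\frac1M\Big\langle\sum_i\bar d_i|y_i-\bar p_i|\Big\rangle-n\langle\mathrm{Fr}_A(r)\rangle\Big]\le0.\tag{12}
$$
We may replace $r$ by $\bar r$ here, since $\mathrm{Fr}_A$ is Lipschitz in $\ell^1$ with constant $(1+A)/M$.

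For each group, record its size, its threshold and the pairs $(y_i,\bar p_i)_{i\in e}$. Give this record the mass $\bar r_e/M$, and average with $\langle\cdot\rangle$. This defines measures of mass at most one on a fixed compact space. Pass to a subsequence that attains the upper limit in (12) and along which the measures converge weakly to some $\mu$. We write $(y_i,p_i)$ for the coordinates on this space.

By (8), every Lipschitz $g$ satisfies
$$
\int\sum_ig(y_i,p_i)\,B_i(y)\,d\mu=\int\sum_ig(y_i,p_i)\,y_i\,d\mu.\tag{13}
$$
This is an equality of two finite measures on $[0,1]^2$, so it holds for all Borel $g\ge0$. It also holds with $1-B_i(y)$ and $1-y_i$ in place of $B_i(y)$ and $y_i$. The corresponding identities for $B_i(p)$ and $p_i$ hold because $\bar p$ is a steady state of $\bar r$.

### 3. Groups are pure or interior

Taking indicator functions in these identities shows that, $\mu$-almost everywhere, $y_i=0$ implies $B_i(y)=0$ and $y_i=1$ implies $B_i(y)=1$. In the first case, at least $q\ge1$ other coordinates equal $1$. In the second case, at most $q-1$ other coordinates are positive, so some coordinate equals $0$.

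If any coordinate is $0$ or $1$, both cases therefore occur. Then exactly $q$ coordinates equal $1$ and the rest equal $0$. So almost every $y$ is either interior or a pure profile with exactly $q$ cooperators. The same holds for $p$.

Next, observe that
$$\frac{y_i-B_i}{w(y_i)}=\frac{1-B_i}{1-y_i}-\frac{B_i}{y_i}.$$
Let $h(y_i,p_i)$ be bounded and Borel, and let it vanish outside $(0,1)^2$. By (13) and its complement, $\sum_ihB_i/y_i$ and $\sum_ih(1-B_i)/(1-y_i)$ are integrable, and both have integral $\int\sum_ih\,d\mu$. The same is true for $p$. Taking $h=\theta(y_i)-\theta(p_i)$ on $(0,1)^2$ gives
$$\int_{\{y,\,p\text{ interior}\}}G_e(y,p)\,d\mu=0 .$$
Since $G_e\ge0$, Step 1 applies to almost every group in this set.

### 4. Labelling

Label a point $(a,b)\in[0,1]^2$ by the first of the following cases that applies:

- $a$, if $a\in\{0,1\}$;
- $b$, if $b\in\{0,1\}$;
- $\mathbf 1\{a>b\}$, if $a\ne b$;
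- $*$ otherwise.

By Steps 1 and 3, the broken groups have $\mu$-measure zero, and almost every group with $y\ne p$ is settled.

Fix $\gamma'>0$. Continuous functions are dense in $L^1$. So there is a random labelling, with probabilities continuous in $(a,b)$, that differs from this one on groups of expected $\mu$-mass at most $\gamma'$. Apply it independently to the players of each finite system, using their values $(y_i,\bar p_i)$.

The expected value of the expression maximized in $\mathrm{Fr}_A(\bar r)$ is then the integral of a continuous function of the record. Weak convergence gives
$$\liminf\,\langle\mathrm{Fr}_A(\bar r)\rangle\ge\mu(y\ne p)-(1+A)\gamma'.$$
The first term in (12) converges to $\int\sum_i|y_i-p_i|\,d\mu\le n\,\mu(y\ne p)$. Letting $\gamma'\to0$ proves (12). ∎

## Appendix D: An oscillating simplicial complex

We use unequal simplex counts to build a cyclic negative feedback loop, a classical source of oscillation [18].

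### 1. Construction

Fix an even integer $\ell\ge2$. Let $J\to\infty$ through powers of two and put $k=J^{2\ell+2}$. The players form levels $\mathcal N_0,\dots,\mathcal N_\ell$ with $|\mathcal N_j|=J^{\ell-j}k$. The complex consists of the following simplices and their faces.

*Base simplices.* Identify $\mathcal N_0$ with $J^\ell$ disjoint copies of an affine plane of order $\sqrt k$. Identify $\mathcal N_\ell$ with the $k$ non-vertical lines of this plane. Any two points of one copy on a non-vertical line form a simplex with the player representing that line.

*Chain simplices.* For $1\le j\le\ell$, split $\mathcal N_{j-1}$ into couples. In $\mathcal N_0$, choose each couple within a vertical line. Divide $\mathcal N_{j-1}$ into parts of $k/2$ couples, and divide $\mathcal N_j$ into equally many parts of $k/J$ players. Each player of $\mathcal N_j$ forms a simplex with each couple in the corresponding part.

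A player of $\mathcal N_0$ has $k-\sqrt k$ edges along non-vertical lines. Each lies in exactly one simplex, whose third member is in $\mathcal N_\ell$. A player of $\mathcal N_j$, $j\ge1$, has $k$ edges to $\mathcal N_{j-1}$. Each lies in exactly one simplex, whose third member is in $\mathcal N_{j-1}$. Every player has $O(k/J)$ further edges, and every edge lies in $O(k/J)$ simplices.

### 2. The limiting equations

Rescale time by $k$, and start from independent actions whose means depend only on the level. The total revision rate of each player is bounded. The rate of its revisions that involve any given other player is $O(1/J)$.

We use the following consequence of Theorems 4.4, 4.10 and 4.14 of [9]. On a fixed directed hypergraph with independent initial states, bounded total rates and such pairwise rates $O(1/J)$, the marginals at any fixed time are within $O(1/J)$ of the individual mean-field equations. The population average has variance $O(1/J)$.

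By Step 1, these equations converge, with error $O(1/J)$ for each player, to
$$
\dot u_0=(1-u_0)(1-\rho u_\ell)-u_0,\qquad \dot u_j=(1-u_{j-1})(1-\rho u_{j-1})-u_j\quad(1\le j\le\ell).\tag{14}
$$
Since $|\mathcal N_0|/N\to1$, the fraction of cooperators converges in probability to $u_0(t)$.

### 3. Instability

At a steady state of (14), $u_\ell$ is an increasing function of $u_0$, because $\ell$ is even. The first equation then shows that the steady state is unique. It is $u_j\equiv p$, where $p=(1-p)(1-\rho p)$. With $a=1-\rho p$ and $b=\rho(1-p)$, the characteristic equation is
$$
(\lambda+1+a)(\lambda+1)^\ell+b\,(a+b)^\ell=0 .
$$
For $\rho=1$ we have $a=b=(\sqrt5-1)/2$. Substituting $\lambda+1=2ae^{\zeta/\ell}$ gives
$$e^\zeta\big(2e^{\zeta/\ell}+1\big)+1=0 .$$
As $\ell\to\infty$, the left side converges locally uniformly to $3e^\zeta+1$. By Hurwitz's theorem it has a root that stays bounded. The corresponding eigenvalue tends to $2a-1=\sqrt5-2>0$.

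Fix $\ell$ so large that this eigenvalue has positive real part. This persists for $\rho$ near $1$. For $\rho=0$ all eigenvalues are negative, and zero is never an eigenvalue. So stability is lost through a pair of imaginary eigenvalues as $\rho$ increases.

By the center-stable manifold theorem, the initial conditions whose solutions converge to an unstable steady state form a null set. Choose an initial condition outside this set. If $u_0(t)$ had a limit, then so would $u_1,\dots,u_\ell$ in turn, and the limit would be the steady state. Hence $u_0(t)$ has no limit.

Noise replaces each product $F$ in (14) by $\varepsilon+(1-2\varepsilon)F$. For small $\varepsilon$ this preserves both uniqueness and instability, and the same argument applies. ∎
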